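# Minimax Rate of Moments in Strongly Convex Stochastic Approximation with Limited Randomization and Arbitrary Bounded Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Simultaneous perturbation stochastic approximation (SPSA) tolerates any bounded, state-independent measurement noise that is independent of the perturbations. We determine how much randomization this robustness requires. The cost function is strongly convex on a ball of fixed dimension and has $d\ge3$ bounded derivatives. For procedures that take $n$ measurements and draw one of $N$ seeds, the minimax $L_q$-error is of order $n^{-\beta/2}+N^{-1/q}$, where $\beta=1-1/d$. The upper bound comes from a tail estimate with no logarithmic loss, even for bounded $N$. Thus a number of coin tosses independent of $n$ gives the optimal rate at any prescribed confidence level. The procedure is obtained by an existence proof and is not computationally efficient. In contrast, scalar SPSA with the standard gains and tabulated perturbations needs order $n$ seeds to reach mean error $O(n^{-1/3})$, for which order $n^{1/3}$ seeds are necessary and sufficient in general when $d=3$.**

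***Index Terms*—Arbitrary bounded noise, derandomization, minimax lower bounds, moments, stochastic approximation.**

## I. Introduction

This paper concerns the amount of randomness needed to minimize a function from noisy measurements. Gerencsér [9] proved that Spall's SPSA method [17], with resetting and differences of a suitable order, has error $O(n^{-\beta/2})$ in every $L_q$-norm. Here $\beta=1-1/d$, and $d$ is the (odd) number of bounded derivatives. Theorem 2.2 of [9] shows, for the basic scheme, that the noise may be an arbitrary bounded sequence. The discussion following it points out that this property is known for randomized methods but not for the standard Kiefer–Wolfowitz method. Related robustness results are in [7], [11], and [15].

The exponent $\beta/2$ cannot be improved [6], [15]. Later work has concentrated on the dependence on the dimension [3], which has recently been settled [14], [18]. The upper bounds of [3] and [14] allow biased noise, and they use fresh random directions throughout the run. Deterministic perturbation sequences have also been studied [5], but under stochastic assumptions on the noise.

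We ask how far the result of [9] can be improved in its use of randomness. Standard devices, such as choosing a random row of a Hadamard matrix or Ahlswede's elimination technique [1], leave a number of seeds that is polynomial in $n$. We prove three results for smooth, strongly convex cost functions in fixed dimension.

1. For $N\le\exp(n^{1/7})$, there is a procedure with $N$ seeds whose normalized error $n^{\beta/2}|\hat\theta_n-\theta^*|$ has a sub-Gaussian tail, up to an additive term $O(1/N)$. This holds for each fixed bounded noise sequence, and $N$ need not grow with $n$.
2. The minimax $L_q$-error is of order $n^{-\beta/2}+N^{-1/q}$ for all $n$ and $N$.
3. The SPSA recursion with tabulated perturbations does not attain this trade-off, even for a scalar quadratic cost.

Our procedure lets each seed observe the pure noise at certain instants and select its later perturbations accordingly. This does not create randomness, since the noise may be chosen with full knowledge of the procedure. Its effect is that the noise sequences which different seeds can confuse with each other are arranged locally like a tree. A deep, branching tree of this kind does not fit into a bounded cube. The main difficulty is to prove this without losing a factor that grows with $n$. For this purpose the perturbations are made nearly Lipschitz in the observed noise, with a constant independent of the number of feedback rounds.

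Several ingredients have precedents. Extracting randomness from channel outputs or from the input of an algorithm appears in [2] and [10]. Obtaining an estimator from the sparsity of a graph of indistinguishable instances is the idea of [12]. Our pilot block borrows from homology covers of graphs [4], superimposed codes [13], and random binning [16]. We also use a Gaussian Hölder inequality from [8], stated in the Appendix.

## II. The Problem Formulation

The Euclidean norm is denoted by $|\cdot|$. Let $D=\{\theta\in\mathbb R^p:|\theta|<2\}$ and $D_0=\{\theta:|\theta|\le1\}$. Fix an integer $d\ge3$ and numbers $\alpha,B>0$ and $K\ge8\alpha$, and put $\beta=1-1/d$. As in [9], constants depending only on these data are called system constants. The letters $C$ and $c$ denote positive constants that may change from line to line.

*Condition 2.1:* The function $L$ is $d$ times continuously differentiable in $D$, and its derivatives of orders $1,\dots,d$ have operator norm at most $K$. Its Hessian is at least $\alpha I$ throughout $D$, and it has a minimizer $\theta^*\in D_0$.

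*Condition 2.2:* The $t$th measurement, taken at a point $\theta_t\in D$, equals $L(\theta_t)+\epsilon_t$. The sequence $(\epsilon_t)$ is fixed in advance and satisfies $|\epsilon_t|\le B$.

A *procedure with $N$ seeds* draws $s\in\{1,\dots,N\}$ from a fixed distribution and is deterministic afterwards. Its measurement points, at most $n$ in number, and its final estimate $\hat\theta_n$ are Borel functions of $s$ and of the preceding measurements. It may depend on $n$ and on the data above. Probabilities refer to the seed. Bounded random noise independent of the seed, as in [9, Condition 2.5], is covered by conditioning on the noise.

*Theorem 2.1:* There are system constants $J,C,c,n_0$ with the following property. For $n\ge n_0$ and $3\le N\le\exp(n^{1/7})$ there is a procedure with $N$ equally likely seeds such that, whenever Conditions 2.1 and 2.2 hold,

$$P\big(|\hat\theta_n-\theta^*|>x\,n^{-\beta/2}\big)\le \frac JN+C\exp(-cx^2)\qquad\text{for all }x>0. \tag{1}$$

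Define

$$R_q(n,N)=\inf\ \sup\ E^{1/q}|\hat\theta_n-\theta^*|^q .$$

The infimum is over procedures with at most $N$ seeds, and the supremum is over all $L$ and $(\epsilon_t)$ satisfying Conditions 2.1 and 2.2.

*Theorem 2.2:* For $1\le q<\infty$ and all $n,N\ge1$,

$$c\,\big(n^{-\beta/2}+N^{-1/q}\big)\le R_q(n,N)\le C_q\big(n^{-\beta/2}+N^{-1/q}\big), \tag{2}$$

where $c$ is a system constant and $C_q$ depends also on $q$.

*Remark:* By (1), the optimal rate holds with probability $1-\delta$ after $\log_2(1/\delta)+O(1)$ fair coin tosses. By (2), the optimal rate in $L_q$ requires $(q\beta/2)\log_2n+O(1)$ tosses, and this number suffices.

The last theorem concerns the recursion of [9] itself. Let $p=1$ and $L(\theta)=\alpha\theta^2/2$. Let $a>0$, $0<\gamma<1/2$, and $c_k=c_0k^{-\gamma}$ with $0<c_0<1$. Starting from $\hat\theta_0=\theta^*=0$, put

$$\hat\theta_k=\hat\theta_{k-1}-\frac ak\,\frac{L(\hat\theta_{k-1}+c_k\Delta_k)-L(\hat\theta_{k-1}-c_k\Delta_k)+\epsilon_{2k-1}-\epsilon_{2k}}{2c_k\Delta_k}, \tag{3}$$

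except that the estimate is reset to $\hat\theta_0$ if this value lies outside $D_0$.

*Theorem 2.3:* Let $(\Delta_1,\dots,\Delta_n)$ in (3) be a uniformly chosen row of an arbitrary $N\times n$ table of signs. For large $n$,

$$\sup_\epsilon E|\hat\theta_n-\theta^*|\ge c\min\big(n^{-\gamma},\,n^{\gamma}N^{-1/2}\big),\qquad \sup_\epsilon P\big(|\hat\theta_n-\theta^*|\ge cN^{-1/2}\big)\ge\frac7{16}. \tag{4}$$

The suprema are over Condition 2.2. The constant $c$ and the threshold for $n$ depend only on $a,c_0,\gamma,\alpha,B$.

*Remark:* Take $d=3$ and the optimal value $\gamma=1/6$. For a root mean-square error $O(n^{-1/3})$, the recursion (3) needs order $n$ seeds, whereas order $n^{2/3}$ suffices in general. For the same rate with probability $0.9$, it needs at least order $n^{2/3}$ seeds, whereas a bounded number suffices in general.

*Remark:* Strong convexity is more restrictive than the stability condition of [9]. Our upper bounds also use the fact that the noise at time $t$ is exactly the same wherever the measurement is taken. They describe what is possible in principle, and we make no claim of computational efficiency.

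## III. The Analysis

The core of the proof is a scalar problem. At times $t=1,\dots,n$ we choose $\Delta_t\in\{-1,0,1\}$, using the seed and the past observations, and observe

$$y_t=u\Delta_t+e_t,\qquad |e_t|\le1. \tag{5}$$

The task is to estimate $u\in\mathbb R$. In this section all constants are absolute, and $n$ is sufficiently large.

*Theorem 3.1:* For $3\le N\le\exp(n^{1/4})$ there is a scheme for (5) with $N$ seeds whose error $\hat u-u$ depends only on the seed and on $e=(e_t)$. For every $e\in[-1,1]^n$ and every integer $2\le i<N$, at most $i$ seeds satisfy

$$|\hat u-u|>C\sqrt{\big(1+\log(N/i)\big)/n}. \tag{6}$$

If exactly $i+1\ge3$ seeds have error above $x/\sqrt n$, then (6) gives $x^2<C^2(1+\log(N/i))$. Hence, for a uniform seed,

$$P\big(|\hat u-u|>x/\sqrt n\big)\le\max\big(2/N,\ 5\exp(-cx^2)\big). \tag{7}$$

To prove the theorem, put

$$m=\lfloor n/2\rfloor,\quad r=\lceil\log_2m\rceil,\quad \rho=\frac1{8r},\quad \eta_0=\exp(-\sqrt r),\quad \nu=\log N .$$

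Multiply (5) by $\sqrt m$, so that the noise is bounded by $\sqrt m$. We use a *pilot block* of $k\le m^{1/3}$ instants, followed by a *main block* of $m$ instants. Their noise vectors are denoted by $\xi\in\Xi=[-\sqrt m,\sqrt m]^k$ and $x\in[-\sqrt m,\sqrt m]^m$.

Random choices in Steps 1 and 3 serve only to prove that suitable deterministic designs exist.

*Step 1—The Pilot Block:* Let $g_0=1$ and $g_{i+1}=\lceil3g_i/2\rceil$, and let $R=O(\log r)$ be the first index with $g_R\ge2r$. Put $\omega_i=g_i^{-1/2}$ for $i<R$ and $\omega_R=1$. Then $\sum_i\omega_i\le7$.

The pilot block consists of consecutive layers $I_0,\dots,I_R$ of lengths

$$k_i=\big\lceil\eta_0^{-3}(\nu+k_0+\dots+k_{i-1})\big\rceil .$$

Its total length satisfies $k\le\nu\exp(C\sqrt r\log r)\le m^{1/3}$. On $\mathbb R^k$ we use the norm

$$\|\xi\|=\sum_{i=0}^R\frac{\omega_i}{\rho k_i}\sum_{t\in I_i}|\xi_t|. \tag{8}$$

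Let $[\xi]$ be obtained by rounding each coordinate down to a multiple of $1/m$. On $\Xi$ it takes at most $m^{2k}$ values. A vector with entries bounded by $1/m$ has norm at most $56r/m\le\eta_0/2$. Hence rounding changes distances by at most $\eta_0/2$.

A *pilot design* assigns to each seed $s$ a set $O_s$ of instants and a map $\Delta(s,\cdot):\Xi\to\{0,1\}^k$, subject to two requirements:

- $\Delta_t(s,\xi)=0$ for $t\in O_s$;
- for $t\in I_i$, the value $\Delta_t(s,\xi)$ depends only on the coordinates of $[\xi]$ that belong to $O_s$ and to layers before $I_i$.

Such a design can be carried out, because $y_t=\xi_t$ for $t\in O_s$. Write $\|\cdot\|_s$ for the sum (8) restricted to $O_s$.

A *move* with seed $s$ and size $a$ is a transition $\xi\to\xi+a\Delta(s,\xi)$ between points of $\Xi$, where $1000\le|a|\le2\sqrt m$. It leaves the coordinates in $O_s$ unchanged. Therefore it leaves $\Delta(s,\cdot)$ unchanged, and its reverse is also a move. A *path* is a succession of moves, each starting where the last one ended, in which consecutive moves have different seeds.

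*Lemma 3.1:* There is a pilot design with the following properties. For all $s,\xi,\xi'$,

$$\|\Delta(s,\xi)\|\le7,\qquad \|\Delta(s,\xi)-\Delta(s,\xi')\|\le7\big(\|\xi-\xi'\|+\eta_0\big). \tag{9}$$

Moreover, in any path of at most $2r$ moves, if the moves numbered $l<l'$ have the same seed $s$ and start at $\xi^l$ and $\xi^{l'}$, then

$$\big\|[\xi^l]-[\xi^{l'}]\big\|_s\ge5(l'-l). \tag{10}$$

*Proof:* Suppose that the layers before $I_i$ have been constructed. Let $\|\cdot\|_{s,i}$ be their contribution to $\|\cdot\|_s$. Perform the following experiment independently for each $t\in I_i$ and each $s$.

First, put $t$ into $O_s$ with probability $1/2$. Next, cut each coordinate axis occurring in $\|\cdot\|_{s,i}$ at the points of an independent Poisson process, whose intensity is the weight of that coordinate in (8). Two points $\xi,\xi'$ lie in the same cell of the resulting product partition with probability $\exp(-\|\xi-\xi'\|_{s,i})$. Finally, mark each cell independently with probability $\rho$. Set $\Delta_t(s,\xi)=1$ if $t\notin O_s$ and the cell of $[\xi]$ is marked, and set $\Delta_t(s,\xi)=0$ otherwise.

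We consider three kinds of events.

(a) The event $\Delta_t(s,\xi)=1$ has probability $\rho/2$.

(b) The event $\Delta_t(s,\xi)\ne\Delta_t(s,\xi')$ has probability at most $\rho(\|\xi-\xi'\|+\eta_0/2)$.

(c) Take a list of at most $2r$ pairs $(s_l,\xi^l)$, an index $\ell$, and a seed $s\ne s_\ell$. Assume that

$$\sum_{l\ne \ell:\ s_l=s_\ell}\exp\big(-\|\xi^l-\xi^\ell\|_{s_\ell,i}\big)\le\frac18. \tag{11}$$

Call $t$ *private for $\ell$* if $t\in O_s$, $\Delta_t(s_\ell,\xi^\ell)=1$, and $\Delta_t(s_l,\xi^l)=0$ for all $l\ne\ell$. With probability at least $3/4$, no other listed point with seed $s_\ell$ is rounded into the cell of $[\xi^\ell]$. Thus $t$ is private with probability at least $\frac14\cdot\frac34\,\rho(1-2r\rho)=9\rho/64$.

There are at most $(Nm^{2(k_0+\dots+k_{i-1})})^{3r}$ distinct events of these kinds. By Hoeffding's inequality, the frequency of a given event over $t\in I_i$ differs from its probability by more than $\rho\eta_0/2$ with probability at most $2\exp(-k_i\rho^2\eta_0^2/2)$. Since $\eta_0^{-1}$ exceeds every fixed power of $r$, some realization has no such deviation. Fix it.

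Events (a) and (b), summed over the layers, give (9). In case (c) there are at least $\rho k_i/8$ private instants.

Now consider a path of at most $2r$ moves. We claim that, for $0\le i\le R$,

$$\|\xi^l-\xi^{l'}\|_{s,i}\ge10\sqrt{l'-l}\qquad\text{if } s_l=s_{l'}=s\text{ and }0<l'-l\le g_i. \tag{12}$$

For $i=0$ there is no such pair. Assume (12) for some $i<R$. It suffices to treat $g_i<l'-l\le g_{i+1}$.

Every index $\ell\in[l'-g_i,l+g_i]$ lies strictly between $l$ and $l'$ and is within $g_i$ of all of $l,\dots,l'$. It satisfies (11) for this list, because $2\sum_{\lambda\ge1}\exp(-10\sqrt\lambda)<1/8$.

At least $g_i/8$ of these indices have $s_\ell\ne s$. For $g_i=1$ this holds because $\ell=l+1$. For $g_i\ge2$ it holds because there are at least $\lfloor g_i/2\rfloor+1$ consecutive indices, and consecutive seeds differ.

At an instant private for such an $\ell$, only move $\ell$ changes the coordinate, so $|\xi^l_t-\xi_t^{l'}|\ge1000$. Different indices have disjoint sets of private instants. Each index therefore contributes at least $125\omega_i$ to $\|\xi^l-\xi^{l'}\|_{s,i+1}$. The total is at least $125\sqrt{g_i}/8\ge10\sqrt{l'-l}$, which proves (12).

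In the last layer, (12) with $i=R$ shows that every index between $l$ and $l'$ satisfies (11). At least $(l'-l)/2$ of them have a seed other than $s$. Hence $\|\xi^l-\xi^{l'}\|_s\ge62(l'-l)$, and (10) follows after rounding. ∎

*Step 2—Counting Trees:* Fix the pilot design. For an integer $2\le j<N$ put

$$H=1+\log(N/j),\qquad M=j^r\ge m,\qquad M_0=M/j .$$

A *$j$-tree* is a complete rooted $j$-ary tree of depth $r$ whose vertices carry points of $\Xi$ and whose edges are moves from parent to child. Edges that meet at a vertex must have different seeds. Children are ordered by their seeds.

The $M$ edges of the last level are called *terminal*. Vertices of depth less than $r$ are called *nodes*, and a node of depth $i$ has *height* $r-1-i$. There are $M_0j^{-h}$ nodes of height $h$, and at most $2M_0$ nodes altogether.

Let $\xi_w$ be the point at node $w$ and, if $w$ is not the root, let $a_w$ be the size of the move entering it. The *weight* of the tree is

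$$b(\mathcal T)=M_0^{-1}\sum_w|a_w|\ \in[1000,\,4\sqrt m].$$

Two $j$-trees are *$\eta$-close* if their seeds agree on all edges and $\nu\|[\xi_w]-[\xi'_w]\|\le\eta$ at every node of height zero.

*Lemma 3.2:* Let $b\ge1000$ and $0<\eta\le1$. The $j$-trees of weight at most $b$ can be divided into at most $\exp\big(CM(H+\log^8(b/\eta))\big)$ classes of mutually $\eta$-close trees. They can also be divided into at most $\exp(CM(H+r^2))$ classes of mutually $0$-close trees.

*Proof:* There are at most $\binom Nj^{2M_0}\le\exp(2MH)$ assignments of seeds. Fix one.

Let $U$ be a set of nodes that contains the root and is closed under taking parents. We first show that

$$([\xi_w])_{w\in U}\ \text{ takes at most }\ \exp\big(Cr^2(k+|U|)\big)\ \text{ values.} \tag{13}$$

The points at $U$ are determined by $Q=k+|U|-1$ real parameters, namely the root point and the sizes $a_w$. Once the rounded points at depths below $i$ are fixed, the points at depth $i$ are fixed linear functions of these parameters. Their rounded values are determined by the signs of at most $Qm^3$ affine functions. By Lemma A.1 there are at most $(6m^3)^Q$ possibilities. Multiplying over the $r$ depths gives (13).

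Taking for $U$ the set of all nodes, and using $r^2k\le M$, we get at most $\exp(CM(1+r^2/j))$ values. This proves the second assertion, and also the first when $j\ge r^2$.

Assume now that $j<r^2$. Fix the integers $\lceil|a_w|\rceil$. Their sum is at most $2bM_0$, so there are at most $(Cb)^{2M_0}$ choices. For a node $w$ of height $h$ define

$$A_w=\exp(7)\Big(1+\sum_{w'}\lceil|a_{w'}|\rceil\Big),\qquad \eta_w=\frac{\eta}{2\nu}\,A_w^{-h},$$

where $w'$ runs over the nodes strictly below $w$. If $z$ is the parent of $w$, then

$$\eta_w\ge\exp(7)\,(1+|a_w|)\,\eta_z. \tag{14}$$

The average of $A_w$ at height $h$ is at most $Cbj^h$, and $\log^8$ is concave on $[\exp(7),\infty)$. Therefore

$$\begin{aligned}
\Sigma:=\sum_w\log^8\frac1{\eta_w}
&\le CM_0\sum_{h\ge0}j^{-h}\Big(\log^8\frac{2\nu}\eta+h^8\log^8(Cbj^h)\Big)\\
&\le CM\big(H+\log^8(b/\eta)\big).
\end{aligned}$$

In the last step we used $\log^8j\le Cj$ and $\log^8(2\nu)\le C\nu\le CjH$.

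Call $w$ *heavy* if $\eta_w<\eta_0$, and *light* otherwise. There are at most $\Sigma/r^4$ heavy nodes, and the parent of a heavy node is heavy. Let $U$ consist of the root and all nodes with a heavy parent. Then $U$ contains all heavy nodes, is closed under taking parents, and has at most $1+\Sigma/r^2$ elements.

Fix $[\xi_w]$ for $w\in U$. For each node $w\notin U$, fix an interval of length $\eta_w/14$ containing $a_w$, from a cover by at most $C/\eta_w$ intervals. By (13), these choices give at most $\exp(C(M+\Sigma))$ classes.

For two trees in one class, we claim that $\|\xi_w-\xi'_w\|\le\eta_w$ at every light node. If $w\in U$, the rounded points agree, so the distance is at most $\eta_0\le\eta_w$. Otherwise the parent $z$ is light. Induction, (9), and (14) then give

$$\|\xi_w-\xi'_w\|\le\eta_z+7|a_w-a'_w|+7|a_w|(\eta_z+\eta_0)\le\frac{\eta_w}2+(1+14|a_w|)\eta_z\le\eta_w .$$

At a light node of height zero the rounded points are thus within $2\eta_w=\eta/\nu$ of each other. At a heavy node they coincide. ∎

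*Step 3—The Main Block:* In the main block, seed $s$ uses a perturbation vector $v(s,\xi)\in\{-1,1\}^m$ that depends only on the restriction of $[\xi]$ to $O_s$. The *codeword* of a move with seed $s$ is the common value of $v(s,\cdot)$ at its two ends.

*Lemma 3.3:* The vectors $v(s,\xi)$ can be chosen with the following properties. If $v,v'$ are the codewords of two moves that are $\lambda$ places apart in a path, where $1\le\lambda<r$, then

$$|\langle v,v'\rangle|/m\le\kappa_\lambda:=N^{-5\lambda}+m^{-1/4}. \tag{15}$$

For every $2\le j<N$, every $j$-tree $\mathcal T$ with terminal codewords $v_1,\dots,v_M$, and every $x\in[-\sqrt m,\sqrt m]^m$,

$$\frac1M\sum_{l=1}^M\Big(\frac{\langle x,v_l\rangle}m\Big)^2\le C\big(H+\log^8b(\mathcal T)\big). \tag{16}$$

*Proof:* For each $s$ let $G(s,\cdot)$ be a centered Gaussian field with covariance $\exp(-\nu\|[\xi]-[\xi']\|_s)$. It is indexed by the finitely many restrictions of $[\xi]$ to $O_s$. The kernel is positive semidefinite, since it is the probability of sharing a cell in a Poisson partition. Take these fields independent for different seeds. Let $G_1,\dots,G_m$ be independent copies of $G$, and put $v_t(s,\xi)=\operatorname{sgn}G_t(s,\xi)$.

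For two standard jointly Gaussian variables with correlation $\varrho\ge0$, the product of their signs has mean $(2/\pi)\arcsin\varrho\le\varrho$. By (10) and Hoeffding's inequality, (15) therefore fails with probability at most $2(Nm^{2k})^2\exp(-\sqrt m/2)<1/4$.

*Exponential moments.* Take two $\eta$-close trees, where $\eta\le1$. Let $s_l$ be the seed of the $l$th terminal edge, and let $\xi_l,\xi'_l$ be its starting points in the two trees. Put

$$X_l=G(s_l,\xi_l),\qquad X'_l=G(s_l,\xi'_l),\qquad \delta_l=\nu\|[\xi_l]-[\xi_l']\|_{s_l}\le\eta .$$

The variables $X_l^\pm=X_l\pm X'_l$ are uncorrelated, with $\operatorname{Var}X_l^+\ge2$ and $\operatorname{Var}X_l^-\ge\delta_l$. Omit $X_l^-$ if $\delta_l=0$.

Terminal edges with different seeds give independent variables. Suppose that $l\ne l'$ have the same seed and that the lowest common ancestor of their starting nodes has height $h\ge1$. They are the first and last edges of a path of $2h+2\le2r$ moves. By (10) and the triangle inequality, all four covariances between $X_l,X_l'$ and $X_{l'},X'_{l'}$ are at most $CN^{-2h}$. Replacing $X_l$ by $X'_l$ changes such a covariance by at most $CN^{-2h}\delta_l$, and similarly for $l'$. Hence

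$$|\operatorname{Cov}(X_l^-,X_{l'}^+)|\le CN^{-2h}\delta_l,\qquad |\operatorname{Cov}(X_l^-,X_{l'}^-)|\le CN^{-2h}\min(\delta_l,\delta_{l'}).$$

All correlation coefficients between $X_l^\pm$ and $X_{l'}^\pm$ are thus bounded by $CN^{-2h}$.

For given $l$ and $h$ there are at most $j^h\le N^h$ such edges $l'$. The correlation matrix of all the $X_l^\pm$ therefore has absolute row sums bounded by a constant $q_0$, and Theorem A.1 applies with this exponent.

The variable $Y_l=\operatorname{sgn}X_l-\operatorname{sgn}X_l'$ is symmetric and bounded by two. It is nonzero with probability $\pi^{-1}\arccos(\exp(-\delta_l))\le\sqrt\eta$. Theorem A.1 now gives

$$E\exp\Big(\sum_lz_l\operatorname{sgn}X_l\Big)\le\exp(C|z|^2)\qquad\text{for all }z\in\mathbb R^M, \tag{17}$$

$$E\exp\Big(\sum_lz_lY_l\Big)\le\exp(C\sqrt\eta\,|z|^2)\qquad\text{if }\max_l|z_l|\le1. \tag{18}$$

*Chaining.* Fix $j$ and a power of two $b\in[1000,8\sqrt m]$. For trees of weight at most $b$ consider

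$$Z(\mathcal T,\sigma,z)=\sum_lz_l\langle\sigma,v_l\rangle,\qquad \sigma\in\{-1,1\}^m,\quad z\in\mathbb Z^M,\quad|z|^2\le4M .$$

There are at most $C^M$ pairs $(\sigma,z)$. Write $z=z'+z''$, where $z''$ contains the entries of modulus above $m^{1/4}$.

The vector $z''$ has at most $4M/\sqrt m$ nonzero entries. As $\mathcal T$ varies, $Z(\mathcal T,\sigma,z'')$ therefore runs through at most $(Nm^{2k})^{4M/\sqrt m}\le\exp(M)$ different random variables. By (17) and independence of the $G_t$, all these variables, for all $(\sigma,z)$, are at most $CM\sqrt m$ outside an event of probability $\exp(-M)$.

For $z'$, use the partitions of Lemma 3.2 with $\eta=2^{-i-2}$ for $0\le i<r$, and with $\eta=0$ for $i=r$. Choose a representative in every class. Let $\mathcal T_i$ represent $\mathcal T$ at level $i$, and put $Z_i=Z(\mathcal T_i,\sigma,z')$. Then $Z_r=Z(\mathcal T,\sigma,z')$, and $\mathcal T_{i-1}$ and $\mathcal T_i$ are $2^{-i}$-close.

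Put $H_i=C(H+\log^8b+i^8)$ with $C$ large. There are at most $\exp(MH_0)$ variables $Z_0$ and at most $\exp(MH_i)$ variables $Z_i-Z_{i-1}$. By (17), all $Z_0$ are at most $CM\sqrt{mH_0}$ outside an event of probability $\exp(-M)$. By (18),

$$E\exp\big(\tau(Z_i-Z_{i-1})\big)\le\exp\big(C\tau^2mM2^{-i/2}\big)\qquad\text{for }0<\tau\le m^{-1/4}.$$

Choose $\tau=\min(m^{-1/4},2^{i/4}\sqrt{H_i/m})$. Outside an event of probability $\exp(-M)$, all increments at level $i$ then satisfy

$$Z_i-Z_{i-1}\le CM\big(2^{-i/4}\sqrt{mH_i}+m^{1/4}H_i\big).$$

Since $H\le Cm^{1/4}$ and $\log b\le Cr$, we have $m^{1/4}\sum_{i\le r}H_i\le C\sqrt{mH}$. Summing over the levels and adding the contribution of $z''$ gives

$$Z(\mathcal T,\sigma,z)\le CM\sqrt m\,\big(\sqrt H+\log^4b\big). \tag{19}$$

The exceptional probabilities, summed over $i$, $b$, and $j$, total at most $Cr^2\sum_{j\ge2}\exp(-j^r)<1/4$. Fix a realization for which (15) and all the inequalities (19) hold.

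Every real vector $z$ with $|z|^2\le M$ is a convex combination of integer vectors of squared norm at most $4M$, obtained by rounding its coordinates up or down. Also, $x/\sqrt m$ is a convex combination of sign vectors. Thus (19) extends to these arguments. Taking $z_l$ proportional to $\langle x,v_l\rangle$ and $b(\mathcal T)\le b<2b(\mathcal T)$ proves (16). ∎

*Step 4—Excluding Deep Trees:* Let $W_0=[-\sqrt m,\sqrt m]^{k+m}$. A *full move* with seed $s$ and size $a$ is a transition

$$(\xi,x)\ \to\ (\xi,x)+a\big(\Delta(s,\xi),v(s,\xi)\big)$$

between points of $W_0$. Necessarily $|a|\le2\sqrt m$.

Fix $2\le j<N$ and put $\delta^{(j)}=C_*\sqrt H$, where $C_*\ge1000$ is chosen below. Let $W_{i+1}$ be the set of points of $W_0$ from which at least $j+1$ seeds have a full move into $W_i$ with $|a|>\delta^{(j)}$. By induction, the sets $W_i$ decrease.

*Lemma 3.4:* If the absolute constant $C_*$ is large enough, then $W_T$ is empty for $T>15mr$.

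*Proof:* Let $T\ge r$ and suppose that $W_T$ contains a point. Starting there, construct a complete $j$-ary tree of depth $T$ consisting of full moves with $|a|>\delta^{(j)}$. At each vertex use $j$ distinct seeds, none equal to the seed by which the vertex was entered.

Descend this tree by choosing children uniformly at random. Let $a_t$ and $v_t$ be the size and codeword of the $t$th move, and let $x_t$ be the main part of the noise after it. Put

$$\Phi_t=|x_t|^2/m\in[0,m],\qquad \zeta_t=\langle x_{t-r},v_t\rangle/m .$$

For $t\ge r$, (15) gives

$$\begin{aligned}
\Phi_t-\Phi_{t-1}&=a_t^2+2a_t\zeta_t+\frac2m\sum_{\lambda=1}^{r-1}a_ta_{t-\lambda}\langle v_t,v_{t-\lambda}\rangle\\
&\ge\frac{a_t^2}2-2\zeta_t^2-\sum_{\lambda=1}^{r-1}\kappa_\lambda\big(a_t^2+a_{t-\lambda}^2\big).
\end{aligned}\tag{20}$$

Note that $\sum_{\lambda<r}\kappa_\lambda\le1/10$.

Condition on the first $t-r$ moves. The next $r$ levels project to a $j$-tree, and move $t$ is a uniformly chosen terminal edge. The weight of this tree is the conditional expectation of $\sum_{h=0}^{r-2}j^{-h}|a_{t-1-h}|$. By (16) and $\log^8b\le Cb$,

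$$E\zeta_t^2\le C_1\Big(H+\sum_{h=0}^{r-2}2^{-h}E|a_{t-1-h}|\Big).$$

Let $V=\sum_{t=1}^TEa_t^2$. Since $|a_t|>C_*\sqrt H\ge C_*$, we get

$$2\sum_{t=r}^TE\zeta_t^2\le2C_1\big(C_*^{-2}+2C_*^{-1}\big)V\le V/10$$

for large $C_*$. Taking expectations in (20) and summing over $r\le t\le T$ yields

$$m\ge\tfrac12(V-4mr)-\tfrac1{10}V-\tfrac15V=\tfrac15V-2mr .$$

Hence $T\le V\le15mr$. ∎

*Step 5—The Estimator:* Define the *rank* of a point of $W_0$ as the largest $i$ for which it belongs to $W_i$. It is finite by Lemma 3.4.

At the end of the run, the procedure knows its perturbation vector $\mathbf p=(\Delta(s,\xi),v(s,\xi))$ and the observation vector $y=(\xi,x)+u\mathbf p$. Among the numbers $u'$ with $y-u'\mathbf p\in W_0$, keep those for which this point has the largest rank. They form a nonempty bounded set. Let $\hat u_j$ be its supremum.

The error $\hat u_j-u$ does not depend on $u$. The designs are constant on finitely many boxes, so the sets $W_i$ and the function $\hat u_j$ are semialgebraic, and hence Borel.

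If $|\hat u_j-u|>\delta^{(j)}$, then seed $s$ has a full move with $|a|>\delta^{(j)}$ from the true noise to a point of at least the same rank. If this happened for $j+1$ seeds, the rank of the true noise would be larger than it is. Thus it happens for at most $j$ seeds.

Finally, form the intervals $[\hat u_j-\delta^{(j)},\hat u_j+\delta^{(j)}]$ for $j=2,4,8,\dots$ below $N$. Take the longest initial segment of this list whose intersection is nonempty, and let $\hat u$ be the midpoint of the intersection. For each listed $j$, all but at most $2+4+\dots+j=2j-2$ seeds satisfy $|\hat u-u|\le2\delta^{(j)}$.

Given $2\le i<N$, take the largest power of two $j$ with $2j-2\le i$. Then $j\ge2$ and $i/4<j<N$. Dividing by $\sqrt m$ gives (6) and completes the proof of Theorem 3.1. ∎

## IV. From Differences to Minimization

*Proof of Theorem 2.1:* A difference $u=L(\theta')-L(\theta'')$ fits the model (5). Take two consecutive measurements at $(\theta',\theta'')$, $(\theta'',\theta')$, or $(\theta'',\theta'')$, according as $\Delta_t=1$, $-1$, or $0$, and subtract the second from the first. The resulting noise is bounded by $2B$.

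All seeds follow the same timetable, so they meet the same noise in each application of Theorem 3.1. They may be estimating different values of $u$, but this does not affect their errors. Put $h=n^{-1/(2d)}$ and $\kappa=\alpha/(4K)$.

*Localization.* We make $S=\lceil12/(\kappa h)\rceil$ steps, starting from $\vartheta_1=0$. At $\vartheta_i$, estimate the $p$ forward coordinate differences of $L$ with increment $h$. Each estimate uses $n_1=\lfloor n/(4pS)\rfloor\ge cn^{5/6}$ pairs of measurements.

Theorem 3.1 applies, because $\log N\le n^{1/7}\le n_1^{1/4}$. For each difference, all but two seeds have error at most

$$C\sqrt{(\log N)/n_1}\le Cn^{-29/84}\le h^2 .$$

Call a step *good* for a seed if all its $p$ errors are at most $h^2$, and *bad* otherwise. At a good step the resulting gradient estimate $\hat G_i$ satisfies $|\hat G_i-\nabla L(\vartheta_i)|\le Ch$. Let $\vartheta_{i+1}$ be the projection onto $D_0$ of $\vartheta_i-h\hat G_i/|\hat G_i|$, with no displacement if $\hat G_i=0$.

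Write $r_i=|\vartheta_i-\theta^*|$. Always $r_{i+1}\le r_i+h$. For a large system constant $C_2$, a good step with $r_i\ge C_2h$ satisfies $\langle\hat G_i,\vartheta_i-\theta^*\rangle\ge\alpha r_i^2/2$ and $|\hat G_i|\le2Kr_i$. Consequently

$$r_{i+1}^2\le r_i^2-2\kappa hr_i+h^2\le r_i^2-\kappa hr_i,$$

and so $r_{i+1}\le r_i-\kappa h/2$.

Consider the quantity $\max(r_i,(C_2+1)h)$. It increases by at most $h$ at a bad step and does not increase at a good step. It decreases by at least $\kappa h/2$ at a good step with $r_i\ge(C_2+2)h$. If a seed has at most $\kappa S/12$ bad steps, the number of good steps of this last kind is at most

$$\frac2\kappa\Big(\frac1h+\frac{\kappa S}{12}\Big)\le\frac S3 .$$

More than half of $\vartheta_1,\dots,\vartheta_S$ are then within $(C_2+2)h$ of $\theta^*$. Let $\bar\theta$ be their coordinatewise median, projected onto $D_0$. We obtain

$$|\bar\theta-\theta^*|\le h':=\sqrt p\,(C_2+2)h. \tag{21}$$

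There are at most $2pS$ bad pairs of a seed and a step. Hence (21) fails for at most $24p/\kappa$ seeds.

*Interpolation.* Fix points $z_0=0,z_1,\dots,z_Q$ in the unit ball at which interpolation by polynomials of degree at most $d-1$ is uniquely solvable. Put

$$f(z)=L(\bar\theta+h'z)-L(\bar\theta).$$

Estimate each of $f(z_1),\dots,f(z_Q)$ from $\lfloor n/(4Q)\rfloor$ pairs of measurements, and let $\zeta$ be the largest error. By (7),

$$P(\zeta>x/\sqrt n)\le2Q/N+5Q\exp(-cx^2). \tag{22}$$

Let $\hat f$ interpolate these estimates and the value $f(0)=0$. Comparing both $f$ and $\hat f$ with the Taylor polynomial of $f$ gives $|\nabla(f-\hat f)|\le C(h^d+\zeta)$ on the closed unit ball. Let $\hat z$ be the lexicographically first minimizer of $\hat f$ on this ball. Under (21), the point $z^*=(\theta^*-\bar\theta)/h'$ belongs to the ball, and

$$\frac{\alpha h'^2}2|\hat z-z^*|^2\le f(\hat z)-f(z^*)\le(f-\hat f)(\hat z)-(f-\hat f)(z^*)\le C(h^d+\zeta)|\hat z-z^*| .$$

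Let $\hat\theta_n$ be the projection of $\bar\theta+h'\hat z$ onto $D_0$. Then

$$|\hat\theta_n-\theta^*|\le Cn^{-\beta/2}(1+\sqrt n\,\zeta).$$

Together with (22), this proves (1) with $J=24p/\kappa+2Q$. Each of the two stages uses at most $n/2$ measurements. ∎

*Proof of the upper bound in Theorem 2.2:* For $n<n_0$ or $N<3$, the estimate $\hat\theta_n=0$ suffices. Otherwise apply Theorem 2.1 with $N'=\min(N,\lfloor\exp(n^{1/7})\rfloor)$ seeds. The error never exceeds two, so integration of (1) gives

$$E|\hat\theta_n-\theta^*|^q\le2^qJ/N'+C_qn^{-q\beta/2}.$$

Since $1/N'\le1/N+C_qn^{-q\beta/2}$, the upper bound in (2) follows. ∎

## V. Lower Bounds

*Proof of the lower bound in Theorem 2.2:* We treat the two terms separately. Write $\theta^{(1)}$ for the first coordinate of $\theta$.

Some seed has probability at least $1/N$. Let $\tau=\min(1,B/(8\alpha))$ and $L_\pm(\theta)=\alpha|\theta|^2\pm2\alpha\tau\theta^{(1)}$. These functions satisfy Condition 2.1 and differ by at most $B$ on $D$. Their minimizers are $2\tau$ apart.

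Let $\theta_t$ be the measurement points of that seed under $L_+$ with zero noise. Under $L_-$ with the fixed noise $\epsilon_t=(L_+-L_-)(\theta_t)$, the seed receives the same measurements. In one of the two cases its error is at least $\tau$. Hence $R_q(n,N)\ge\tau N^{-1/q}$. This also shows that the order $1/N$ in (1) cannot be improved.

For the other term we use the classical two-point argument [6], [15], with a bounded noise distribution. Let $h=n^{-1/(2d)}$, $\tau'=\min(\alpha,B/4)$, and

$$L_\pm(\theta)=\alpha|\theta|^2\pm\tau'h^d\sin(\theta^{(1)}/h).$$

These functions satisfy Condition 2.1 and differ by at most $2\tau'/\sqrt n$. Their minimizers are at least $\tau'h^{d-1}/(2\alpha)$ apart.

Draw the noise values independently with density $B^{-1}\cos^2(\pi x/(2B))$ on $[-B,B]$. The derivative of the square root of this density has squared $L_2$-norm $\pi^2/(4B^2)$. Its Hellinger affinity with a shift by $v$ is therefore at least $1-\pi^2v^2/(8B^2)$. By successive conditioning, the two joint laws of the seed and the measurements have affinity at least

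$$\Big(1-\frac{\pi^2\tau'^2}{2B^2n}\Big)^n\ge\frac12 .$$

The two error probabilities of any test between them thus sum to at least $1/8$. For one of the functions, the mean error is at least $ch^{d-1}=cn^{-\beta/2}$. The supremum over fixed noise sequences is at least this average. ∎

*Proof of Theorem 2.3:* Let the noise vanish up to iteration $n'=\lfloor n/2\rfloor$. For $n'<k\le n$ put

$$\Pi_k=\prod_{n'<i\le k}(1-a\alpha/i).$$

For large $n$, these numbers lie in $[c_1,1]$ for some constant $c_1>0$. Given $f_k\in[-1,1]$, choose $\epsilon_{2k-1}=0$ and $\epsilon_{2k}=B\Pi_k(k/n)^{1-\gamma}f_k$. Until its first reset, row $s$ of the table produces

$$\hat\theta_k=\Pi_kX_k^s,\qquad X_k^s=w\sum_{n'<i\le k}\Delta_i^sf_i,\qquad w=\frac{aB}{2c_0}n^{\gamma-1}.$$

We first find a sequence $(f_k)$ for which

$$|X_n^s|\ge\frac{wn}{20\sqrt N}\qquad\text{for at least }7N/16\text{ rows.} \tag{23}$$

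Take independent uniform signs $\sigma_1,\dots,\sigma_N$. Let $f_k$ be the number $(5\sqrt N)^{-1}\sum_s\sigma_s\Delta_k^s$, truncated to $[-1,1]$.

Fix $s$. By Chebyshev's inequality, the bound $|\sum_{s'\ne s}\sigma_{s'}\Delta_k^{s'}|\le4\sqrt N$ fails with probability at most $1/16$ for each $k$. With probability at least $7/8$, it therefore holds for at least $n/4$ indices $k\in(n',n]$.

On this event, change $\sigma_s$ from $-1$ to $1$. No term $\Delta_k^sf_k$ decreases, and at least $n/4$ terms increase by $2/(5\sqrt N)$. Thus $X_n^s$ increases by at least $wn/(10\sqrt N)$, and one of its two values satisfies the inequality in (23). Each row satisfies this inequality with probability at least $7/16$. Averaging proves (23).

For large $n$ we have $wn\ge1$. Replacing $f_k$ by $f_k/(wn)$ prevents all resets, and (23) then gives the second inequality in (4).

For the first inequality, keep the original $f_k$. If at most $N/4$ rows are reset, then at least $3N/16$ rows satisfy (23) without a reset. The mean error is then at least $cn^\gamma N^{-1/2}$.

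Otherwise, more than $N/4$ rows have $|X_k^s|>1$ at their first reset. The increments of $X_k^s$ are bounded by $w$, so each such row has $|X_k^s|\ge1/2$ at no fewer than $1/(4w)$ earlier instants. Hence there is an instant $k$ at which at least $N/(16wn)$ rows have $|X_k^s|\ge1/2$ and have not yet been reset.

Set $f_i=0$ for all $i>k$. These rows are then never reset, and they end with error at least $c_1/2$. The mean error is at least $c_1/(32wn)\ge cn^{-\gamma}$. ∎

## Appendix

Two known results were used in Section III.

*Lemma A.1:* Let $F\ge Q\ge1$. A family of $F$ affine functions on $\mathbb R^Q$ produces at most

$$\sum_{i=0}^Q2^i\binom Fi\le(6F/Q)^Q$$

sign vectors in $\{-,0,+\}^F$.

This is the standard bound on the number of faces of a hyperplane arrangement. It follows from the recursion $\phi(F,Q)\le\phi(F-1,Q)+2\phi(F-1,Q-1)$ for the maximal number of faces.

*Theorem A.1 (Chen, Dafnis, and Paouris [8, Th. 1]):* Let $X_1,\dots,X_M$ be centered, jointly Gaussian random vectors. Let $\Gamma$ be their joint covariance matrix and $\Gamma_{ll}$ the covariance matrix of $X_l$. Suppose that

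$$\Gamma\le q_0\operatorname{diag}(\Gamma_{11},\dots,\Gamma_{MM})$$

in the positive semidefinite order, where $q_0\ge1$. Then, for all nonnegative measurable functions $f_l$,

$$E\prod_{l=1}^Mf_l(X_l)\le\prod_{l=1}^M\big(Ef_l(X_l)^{q_0}\big)^{1/q_0}.$$

## References

[1] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 44, pp. 159–175, 1978.

[2] R. Ahlswede and N. Cai, "The AVC with noiseless feedback and maximal error probability: A capacity formula with a trichotomy," in *Numbers, Information and Complexity*. Boston, MA: Kluwer, 2000.

[3] A. Akhavan, M. Pontil, and A. B. Tsybakov, "Exploiting higher order smoothness in derivative-free optimization and continuous bandits," arXiv:2006.07862, 2020.

[4] G. Arzhantseva, E. Guentner, and J. Špakula, "Coarse non-amenability and coarse embeddings," *Geom. Funct. Anal.*, vol. 22, pp. 22–36, 2012.

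[5] S. Bhatnagar, M. C. Fu, S. I. Marcus, and I-J. Wang, "Two-timescale simultaneous perturbation stochastic approximation using deterministic perturbation sequences," *ACM Trans. Model. Comput. Simul.*, vol. 13, pp. 180–209, 2003.

[6] H. Chen, "Lower rate of convergence for locating a maximum of a function," *Ann. Statist.*, vol. 16, pp. 1330–1334, 1988.

[7] H. F. Chen, T. E. Duncan, and B. Pasik-Duncan, "A Kiefer–Wolfowitz algorithm with randomized differences," *IEEE Trans. Automat. Contr.*, vol. 44, pp. 442–453, 1999.

[8] W.-K. Chen, N. Dafnis, and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Adv. Math.*, vol. 280, pp. 643–689, 2015.

[9] L. Gerencsér, "Convergence rate of moments in stochastic approximation with simultaneous perturbation gradient approximation and resetting," *IEEE Trans. Automat. Contr.*, vol. 44, pp. 894–905, 1999.

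[10] O. Goldreich and A. Wigderson, "Derandomization that is rarely wrong from short advice that is typically good," in *Proc. RANDOM*, 2002, pp. 209–223.

[11] O. N. Granichin, "Randomized algorithms for stochastic approximation under arbitrary disturbances," *Automat. Remote Contr.*, vol. 63, pp. 209–219, 2002.

[12] D. Haussler, N. Littlestone, and M. K. Warmuth, "Predicting {0,1}-functions on randomly drawn points," *Inform. Comput.*, vol. 115, pp. 248–292, 1994.

[13] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inform. Theory*, vol. 10, pp. 363–377, 1964.

[14] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov, "Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions," arXiv:2610.05517, 2026.

[15] B. T. Polyak and A. B. Tsybakov, "Optimal order of accuracy of search algorithms in stochastic optimization," *Probl. Inform. Transm.*, vol. 26, pp. 126–133, 1990.

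[16] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," in *Advances in Neural Information Processing Systems 20*, 2007.

[17] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Automat. Contr.*, vol. 37, pp. 332–341, 1992.

[18] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, "Sharp minimax rates for highly smooth strongly convex zeroth-order optimization," arXiv:2610.00276, 2026.
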